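# A Volume-Free Convergence Proof of the Ellipsoid Method for Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The verified solver of Cohen, Feron and Garoche relies on the classical iteration bound of the Ellipsoid Method. Consider a convex problem in dimension $n\ge2$ whose minimum is attained, whose feasible set lies between balls of radii $r$ and $R$, and whose cost varies by at most $V$ on that set. In exact arithmetic and for $0<\epsilon\le V$, a feasible $\epsilon$-optimal point is found within $2n(n+1)\log(RV/(r\epsilon))$ iterations, rounded up to a positive integer. This article proves the bound, with the same constant, without any notion of volume. The proof follows $2n$ points fixed before the run and ends with a single matrix identity. It also shows that only $2n$ points of the inner ball need to be feasible. The case $\epsilon>V$, where the formula needs a correction, is covered as well.

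## Nomenclature

| Symbol | Meaning |
|---|---|
| $X$, $f_o$, $x^*$ | Feasible set, cost function and a minimizer |
| $\lVert x\rVert$ | Euclidean norm |
| $I$, $e_i$ | Identity matrix and its $i$th column |
| $\mathrm{Ell}(B,c)$ | The set $\{c+Bu:\lVert u\rVert\le1\}$ |
| $c_k$, $B_k$, $g_k$ | Center, shape matrix and cut direction at iteration $k$ |
| $N$ | Number of iterations |
| $\alpha$ | $n/\sqrt{n^2-1}$ |
| $\gamma$ | $\exp(-1/(2(n+1)))$ |
| $\theta$ | $\min(1,\epsilon/V)$ |
| $\lambda$ | Widening coefficient |

## I. Introduction

A solver placed in a safety-critical control loop needs an iteration count that is known in advance. Cohen, Feron and Garoche [1] obtain this count from their Theorem 1, the convergence theorem for the Ellipsoid Method of Yudin and Nemirovski [2] and Shor [3]. In formal verification, every concept used in a proof must be constructed or axiomatized, and the main code-level lemma of [1] involves sets, inclusions and volumes. A proof that needs less theory is therefore useful.

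The usual proof [4–6], which [1] follows, shrinks the feasible set toward a minimizer and compares the volume of this copy with that of the last ellipsoid. It is the simplest earlier proof known to the author. However, it presupposes a volume on convex bodies that is monotone, is finite and positive on balls, and is multiplied by $|\det|$ under affine maps. Saxena's elementary account for linear inequalities [7] also uses volume. Gács and Lovász [8] work with finitely many feasible points, but through the volume of the simplex that they span.

Algebraic analyses exist as well. Rodomanov and Nesterov [9] study a family of ellipsoid-type methods through accuracy certificates. Dadush, Végh and Zambelli [10, Sec. 6.3] follow the determinant of a quadratic form and find a thin direction among the cuts. Both works obtain dual information, at the price of a longer analysis. The closest idea to the one used here appears in Section V of [1], where a singular value below $r\epsilon/V$ is shown to certify success. That observation can also replace the volume comparison, but this route needs the singular value decomposition and a direction that depends on the run.

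The contributions of this article are:

- a proof of Theorem 1 of [1] that uses no volume, no singular values and no reduction to a special position
- a weaker hypothesis, in which $2n$ feasible points replace the inner ball
- the resulting bounds for sequential problems and, in exact arithmetic, for widened ellipsoids

The one-step computations (Property 1) and the contraction toward $x^*$ are classical [2–7], and they are written out in full below. The simplification lies in the closing step, where Hadamard's inequality [11], proved in a few lines, replaces the theory of volume. Geometrically, this step reflects the known fact that a ball is the smallest ellipsoid containing its inscribed regular cross-polytope [12]. The author knows of no earlier proof that concludes this way, although the argument is elementary enough to be folklore. Since the usual proof is already short, the gain is in prerequisites more than in length.

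Section II sets out the problem and the algorithm, and Section III proves the theorem. Section IV treats sequential problems and Section V treats widened ellipsoids. Section VI concludes.

## II. Preliminaries

### A. Convex Optimization Problem

Let $X\subset\mathbb R^n$ be convex, and let the convex function $f_o$ attain its minimum over $X$ at $x^*$. As in [1], the update formulas require $n\ge2$. Points $x_c,\bar x$ and positive scalars $R,r,V$ are assumed to satisfy

$$\|x-x_c\|\le R\quad\text{for all }x\in X,\tag{1}$$

$$x\in X\quad\text{whenever }\|x-\bar x\|\le r,\tag{2}$$

$$f_o(x)\le f_o(x^*)+V\quad\text{for all }x\in X.\tag{3}$$

### B. The Ellipsoid Method

The method starts from $c_0=x_c$ and $B_0=RI$. All operations are exact.

**Ellipsoid cut.** Iteration $k=0,1,\dots$ examines the center $c_k$.

- If $c_k\notin X$, then $g_k$ is a nonzero vector with $g_k^T(x-c_k)\le0$ on $X$, such as a subgradient of a violated convex constraint.
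- If $c_k\in X$, then $g_k$ is a subgradient of the cost, so $f_o(x)\ge f_o(c_k)+g_k^T(x-c_k)$ on $X$. When $g_k=0$, the center is optimal and the method stops.

The cut is said to *remove* a point $x$ if $g_k^T(x-c_k)>0$. The two cases give

$$\text{cut }k\text{ removes }x\in X\quad\Longrightarrow\quad c_k\in X\ \text{ and }\ f_o(c_k)<f_o(x).\tag{4}$$

**Ellipsoid transformation.** With the unit vector $p_k=B_k^Tg_k/\|B_k^Tg_k\|$, the update of [1] reads

$$c_{k+1}=c_k-\frac{B_kp_k}{n+1},\qquad B_{k+1}=B_kD_k,\qquad D_k=\frac{n}{n+1}\,p_kp_k^T+\alpha\,(I-p_kp_k^T).\tag{5}$$

The matrix $D_k$ multiplies $p_k$ by $n/(n+1)$ and every vector orthogonal to $p_k$ by $\alpha$. By induction, each $B_k$ is invertible and each $p_k$ is well defined.

**Termination.** After $N$ iterations, or at an earlier stop, the output $\hat x$ is a feasible center of least cost among those examined.

### C. Hadamard's Inequality

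**Fact 1.** *If every column of a real square matrix $U$ has norm at most $1$, then $|\det U|\le1$.*

**Proof.** Subtract from each column its orthogonal projection on the span of the preceding columns. This preserves the determinant and lengthens no column. The resulting matrix $W$ has orthogonal columns, so $W^TW$ is diagonal with entries in $[0,1]$. Hence $(\det U)^2=\det(W^TW)\le1$. $\square$

## III. Convergence of the Ellipsoid Method

### A. One Iteration

**Property 1 [Effect of one update].**

*(a) $0<\det D_k<\gamma$.*

*(b) A point of $\mathrm{Ell}(B_k,c_k)$ that cut $k$ does not remove lies in $\mathrm{Ell}(B_{k+1},c_{k+1})$.*

**Proof.** (a) Since $1+s<\exp(s)$ for $s\ne0$,

$$0<\det D_k=\Big(1-\frac1{n+1}\Big)\Big(1+\frac1{n^2-1}\Big)^{\frac{n-1}2}<\exp\Big(-\frac1{n+1}+\frac1{2(n+1)}\Big)=\gamma.$$

(b) Write the point as $x=c_k+B_ku$ with $\|u\|\le1$, and split $u=tp_k+w$ with $w\perp p_k$. Then $t=g_k^T(x-c_k)/\|B_k^Tg_k\|$ lies in $[-1,0]$, and $\|w\|^2\le1-t^2$. Set

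$$u'=\frac{1+(n+1)t}{n}\,p_k+\frac w\alpha.$$

Then $D_ku'=u+p_k/(n+1)$, so $x=c_{k+1}+B_{k+1}u'$. Moreover,

$$n^2\|u'\|^2\le\big(1+(n+1)t\big)^2+(n^2-1)(1-t^2)=n^2+2(n+1)\,t(1+t)\le n^2.\qquad\square$$

### B. Main Result

**Theorem 1.** *In the setting of Section II, let $\epsilon>0$ and $\theta=\min(1,\epsilon/V)$. For every positive integer*

$$N\ge2n(n+1)\log\frac{R}{\theta r},\tag{6}$$

*the method run for $N$ iterations returns $\hat x\in X$ with $f_o(\hat x)\le f_o(x^*)+\epsilon$.*

**Proof.** An early stop returns an optimal point, so assume that none occurs. Consider the $2n$ test points

$$y_i^\pm=(1-\theta)x^*+\theta(\bar x\pm re_i),\qquad i=1,\dots,n.$$

By convexity and Eqs. (2) and (3), they are feasible and have cost at most $f_o(x^*)+\theta V\le f_o(x^*)+\epsilon$. By Eq. (4), it suffices to show that one of the $N$ cuts removes a test point.

Suppose that none does. The test points lie in $\mathrm{Ell}(B_0,c_0)$ by Eq. (1), so $N$ applications of Property 1(b) give

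$$y_i^\pm=c_N+B_Nu_i^\pm,\qquad\|u_i^\pm\|\le1.$$

Let $U$ be the matrix with columns $(u_i^+-u_i^-)/2$, each of norm at most $1$. Since $(y_i^+-y_i^-)/2=\theta re_i$,

$$\theta r\,I=B_NU.\tag{7}$$

Take determinants and apply Fact 1, Property 1(a) and Eq. (6):

$$(\theta r)^n\le|\det B_N|<R^n\gamma^N\le(\theta r)^n.$$

This is a contradiction. $\square$

### C. Remarks on the Statement

**Iteration count.** For $\epsilon\le V$, the right side of Eq. (6) is exactly the count $2n(n+1)\log(RV/(r\epsilon))$ of [1]. For the least admissible $N$, the centers $c_0,\dots,c_{N-1}$ are reached with $N-1$ updates, which does not exceed the unrounded count.

**Large tolerances.** In [1] the formula is printed for all $\epsilon>0$, while the code-level lemma assumes $\epsilon<V$. Some restriction is necessary. Let $X$ be the unit disk centered at $(2,0)$, with $f_o(x)=x_1$, $x_c=0$, $R=3$, $r=1$ and $V=2$. For $\epsilon=6$ the printed count is zero, yet $c_0$ is infeasible. Capping $\theta$ at $1$ corrects this.

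**Weaker hypothesis.** Equation (2) was used only through

$$\bar x\pm re_i\in X,\qquad i=1,\dots,n.\tag{8}$$

Theorem 1 therefore holds with Eq. (8) in place of Eq. (2). For the unit $\ell_1$ ball, this allows $r=1$ instead of $r=1/\sqrt n$ and lowers the bound by $n(n+1)\log n$.

## IV. Sequential Optimization Problems

### A. Parameterized Linear Constraints

After its equality constraints are eliminated, the controller of [1] minimizes a cost over

$$P_{x_o}=\{z\in\mathbb R^n:A_{\rm f}z\le b_o+Qx_o\},$$

where $x_o$ is the measured state. Let $\nu(Q)$ be the vector of Euclidean row norms of $Q$. Let $P_{\min}$ and $P_{\max}$ be the polyhedra obtained by replacing $Qx_o$ with $-r_o\nu(Q)$ and $r_o\nu(Q)$, respectively. The next statement recovers Theorem 2 of [1].

**Theorem 2 [Uniform convergence].** *Let $n\ge2$ and $R,r,V,\epsilon>0$. Assume that $P_{\min}$ contains the points $\bar x\pm re_i$ and that $P_{\max}$ lies in the ball of radius $R$ centered at $x_c$. For every $\|x_o\|\le r_o$, assume that the cost is finite and convex on $\mathbb R^n$ and varies by at most $V$ on $P_{x_o}$. Then, for every such $x_o$ and every positive integer $N$ satisfying Eq. (6), $N$ exact iterations return a feasible $\epsilon$-optimal point.*

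**Proof.** The Cauchy–Schwarz inequality, applied to each row of $Q$, gives $P_{\min}\subset P_{x_o}\subset P_{\max}$. Thus $P_{x_o}$ is nonempty and compact, so the continuous cost attains its minimum there. Equations (1), (3) and (8) hold for $X=P_{x_o}$, and Theorem 1 applies. $\square$

### B. Second-Order Conic Constraints

For conic constraints, [1] finds an inner ball through a polyhedral approximation of the feasible set. For a fixed problem, Eq. (8) makes this step unnecessary. One imposes each constraint at the $2n$ points $\bar x\pm re_i$ and maximizes $r$. These points are linear in $(\bar x,r)$, so this offline problem is again a second-order cone program.

## V. Widened Ellipsoids

To absorb rounding errors, [1] enlarges each ellipsoid by a factor $\lambda\ge1$. Only the effect of this enlargement is considered here, and the arithmetic remains exact.

**Lemma 1 [Widened iteration count].** *In the setting of Theorem 1, replace the update of the shape matrix by $B_{k+1}=\lambda B_kD_k$, where $\lambda\ge1$ and*

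$$\kappa=1-2n(n+1)\log\lambda>0.$$

*Then the conclusion holds for every positive integer $N$ with $\kappa N\ge2n(n+1)\log(R/(\theta r))$.*

**Proof.** Property 1(b) holds with $u'/\lambda$ in place of $u'$. If no test point is removed, Eq. (7) follows as before and gives the contradiction

$$(\theta r)^n\le|\det B_N|<R^n(\lambda^n\gamma)^N=R^n\gamma^{\kappa N}\le(\theta r)^n.\qquad\square$$

Lemma 3 of [1] has $n(n+1)$ where $\kappa$ has $2n(n+1)$. Its proof takes the effect of widening on volume to be $\lambda^{n/2}$, whereas $\det(\lambda B)=\lambda^n\det B$. The smaller count stated there is therefore not established by that proof.

## VI. Conclusion

The iteration bound of the Ellipsoid Method follows from two one-step computations and the identity $\theta rI=B_NU$, which holds as long as $2n$ fixed test points survive the cuts. No theory of volume is needed, and the inner ball can be replaced by $2n$ feasibility checks. The proofs given here have not been machine-checked, and rounding errors have not been analyzed. A natural next step is to encode the test points as a loop invariant in the framework of [1].
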